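# Sampling hardness of instantaneous quantum polynomial-time Born machines with arbitrary input states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional instantaneous quantum polynomial-time (IQP) Born machines apply a trainable commuting circuit to an input state chosen by an encoder. Known hardness results concern special inputs, and it has been open which encoders keep the model hard to sample. We show that, for sampling with multiplicative error, the answer is set by the coherence rank $R$ of the input, the number of its nonzero $X$-basis amplitudes. The result covers every pure input whose $X$-basis distribution has at least one bit of min-entropy and whose nonzero amplitudes are at least $2^{-\mathrm{poly}(n)}$ in modulus. Direct simulation costs $R\,\mathrm{poly}(n)$, and for no such input can the exponent of $R$ be lowered unless the nonuniform nondeterministic strong exponential time hypothesis fails. If $R\ge 2^{n^{\delta}}$, circuits with only one- and two-body generators are already hard unless the polynomial hierarchy collapses. The proof uses one copy of the input, no ancillas, and no postselection gadgets. We also show, under the average-case conjecture of Bremner, Montanaro, and Shepherd, that every encoder able to concentrate its output is hard to sample in total variation distance.

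## I. Introduction

IQP Born machines can be trained on a classical computer and need quantum hardware only to generate samples [1]. Balló-Gimbernat *et al.* extended them to conditional generation by encoding the condition in the input state [2]. Training remains classical whenever the input offers samples and amplitude ratios in the $X$ basis [3,4], as matrix product and permutation-symmetric states do. The case for quantum deployment, however, rests on the hardness of sampling, and they left open the characterization of the encoders that preserve it.

For the input $|0\rangle^{\otimes n}$, Bremner, Jozsa, and Shepherd showed that efficient sampling with multiplicative error collapses the polynomial hierarchy [5]. Bremner, Montanaro, and Shepherd extended this to total variation distance (TVD) under an average-case conjecture [6]. Dalzell *et al.* and Morimae and Tamaki derived exponential lower bounds from nondeterministic hypotheses [7,8]. Bouland *et al.* classified two-qubit commuting Hamiltonians [9], and Bakó *et al.* proved hardness for fractional Hadamard layers, which prepare partially coherent product states [10]. In the other direction, Thomas *et al.* showed that limited coherence makes amplitude estimation easy [11].

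These hardness proofs start from a known product state and encode a counting problem in an amplitude. For a general input, the amplitude is a sum with exponentially many unrelated complex weights. A polynomial-size circuit cannot in general cancel these weights, so the sum need not count anything.

In this work, we determine the sampling cost without assuming any structure in the weights. For every input with at least one bit of min-entropy in the $X$ basis, we turn a classical sampler into a proof system for unsatisfiability on about $\log_2R$ variables (Theorem 1). Under the hypotheses of Sec. III, the model is therefore efficiently samplable exactly when $R$ is polynomial, and direct simulation has the optimal exponent for each input separately. Inputs with less min-entropy have one dominant amplitude, and we classify them up to a boundary case (Proposition 1).

The proof passes through the zeros of the amplitude. Earlier work located zeros with a two-sided approximation oracle to prove #P-hardness [6,12,13]. A sampler gives nondeterministic certificates only that an amplitude is large [14]. We show that such certificates locate a nondegenerate zero by excluding every other position, and that every admissible input has such a zero. The motion of the zero under small perturbations then certifies that a formula has no solution.

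Finally, we give two results in TVD (Sec. IV). Every encoder that can put noticeable probability on a small set of outputs inherits the hardness of standard IQP circuits. For samplers that use only the interface needed for training, a smoothed rank determines the cost unconditionally.

## II. IQP Born machines with arbitrary inputs

A conditional model is hard to sample if it is hard at one condition, so we fix the condition and omit it. Following Ref. [2], we describe the input $|\phi\rangle$ by its reference state $|\psi\rangle=H^{\otimes n}|\phi\rangle$, with amplitudes $\psi(z)$.

A *layer* is a real function
$$
f(z)=\sum_{g\in\mathcal G}\theta_g\chi_g(z),\qquad \chi_g(z)=(-1)^{g\cdot z},\qquad \mathcal G\subseteq\{0,1\}^n,
$$
which acts as $|z\rangle\mapsto e^{if(z)}|z\rangle$. Its size is the number of nonconstant terms. It is *two-body* if every $g$ has weight at most two, that is, if $f$ is a real quadratic polynomial in the bits of $z$. After the final Hadamard gates, the output distribution is
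$$
q_f(x)=2^{-n}\Bigl|\sum_z\psi(z)e^{if(z)}\chi_x(z)\Bigr|^2. \tag{1}
$$

### A. Classical samplers

For $s\ge n$, an *$s$-layer* has size at most $s$ and angles that are multiples of $2\pi/2^s$. A *$(K,s)$-sampler* for $\psi$ is a probabilistic Boolean circuit that takes an $s$-layer $f$ and outputs each $x$ with a probability $\tilde q_f(x)$ satisfying
$$
q_f(x)/K-2^{-s}\le\tilde q_f(x)\le Kq_f(x)+2^{-s}. \tag{2}
$$
This covers exact sampling, multiplicative error, and exponentially small TVD. A *two-body sampler* needs to work only on two-body layers. The circuit may depend on $\psi$ in any way, so our lower bounds allow unlimited preprocessing of the input.

A family $\{\psi_n\}$ is *efficiently samplable* if, for every polynomial $s(n)$, it has $(K,s)$-samplers whose size and factor $K$ are polynomial in $n$.

### B. Coherence rank

The coherence rank $R$ of $\psi$ is the number of its nonzero amplitudes. We write $R_b$ for the number of amplitudes of modulus at least $2^{-b}$. A family has *polynomial precision* if $R=R_b$ for some $b=\mathrm{poly}(n)$. This holds, for example, whenever the amplitude ratios are given exactly by rational numbers with polynomially many bits.

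## III. Sampling cost of an encoder

### A. The rank determines the cost

A nondeterministic circuit accepts an instance if some setting of its witness bits makes it output one. An instance of positive one-in-three satisfiability is a list of triples of variables, and a solution makes exactly one variable of each triple true. This problem is NP-complete [15].

**Theorem 1.** *Let $\psi$ be an $n$-qubit state.*

*(i) For every $s\ge n$, it has a $(1,s)$-sampler of size $R\,\mathrm{poly}(s)$.*

*Suppose further that $\max_z|\psi(z)|^2\le\frac12$. Let $b\ge n$, $R_b\ge8$, and $1\le K\le2^n$.*

*(ii) For every clause width $\ell$, there is $s=\mathrm{poly}(b)$ with the following property. Any $(K,s)$-sampler of size $T$ yields a nondeterministic circuit of size $TK^2\mathrm{poly}(b)$ that accepts exactly the unsatisfiable $\ell$-CNF formulas in $\lfloor\log_2R_b\rfloor-2$ variables.*

*(iii) With the same bounds, any two-body sampler yields such a circuit for the unsatisfiable positive one-in-three instances in $\lfloor\log(R_b/2)/\log(n+1)\rfloor$ variables.*

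*The polynomials do not depend on $\psi$, $K$, or $T$.*

Appendix A proves all three parts. The theorem is unconditional. To read it as a lower bound, we use two hypotheses on nondeterministic circuits that recognize the unsatisfiable formulas in $k$ variables. Both are taken to hold for all large $k$.

- **(H)** There is $c>0$ such that 3-CNF formulas require size $2^{ck}$.
- **(H+)** For every $\epsilon>0$, there is $\ell$ such that $\ell$-CNF formulas require size $2^{(1-\epsilon)k}$.

The second is the nonuniform nondeterministic strong exponential time hypothesis of Carmosino *et al.* [16]. The first is the corresponding form of the ordinary exponential time hypothesis.

**Corollary 1.** *Let $\{\psi_n\}$ be any family with polynomial precision, ranks $R(n)$, and $\max_z|\psi_n(z)|^2\le\frac12$.*

*(i) Under (H), it is efficiently samplable if and only if $R(n)\le\mathrm{poly}(n)$.*

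*(ii) Under (H+), for every $\epsilon>0$ there is a polynomial $s$ such that $(K,s)$-samplers with polynomial $K$ have size at least $R(n)^{1-\epsilon}/\mathrm{poly}(n)$.*

*(iii) If $R(n)\ge2^{n^\delta}$ for some $\delta>0$, it is not efficiently samplable, even on two-body layers, unless the polynomial hierarchy collapses to its third level.*

Parts (i) and (ii) follow by setting $k=\lfloor\log_2R\rfloor-2$ in Theorem 1. In part (iii), the instances have at least $n^{\delta/2}$ variables for large $n$. An efficient sampler would then give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which implies the collapse by Yap's theorem [17].

In this sense, low entanglement, symmetry, and positive amplitudes give no shortcut for sampling, although they can make training efficient.

### B. Inputs with a dominant amplitude

The remaining inputs have a string $z^\star$ with $|\psi(z^\star)|^2>\frac12$. Their behavior depends on whether a layer can make the other amplitudes outweigh this one. Define
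$$
\rho(f)=\frac{1}{|\psi(z^\star)|}\Bigl|\sum_{z\ne z^\star}\psi(z)e^{if(z)}\Bigr|.
$$

**Proposition 1.** *Suppose that $|\psi(z^\star)|^2>\frac12$.*

*(i) If $\rho(f)\le1-\delta$ for all layers of size at most $s+n$, where $\delta>0$, then uniformly random bits form a $(4/\delta^2,s)$-sampler.*

*(ii) If $b\ge n$, $R_b\ge8$, and $\rho(f)\ge1+1/b$ for some layer of size at most $b$, then the conclusion of Theorem 1(ii) holds.*

Appendix A proves both parts. Part (i) shows that the constant $\frac12$ in Theorem 1 cannot be raised. A state with two probabilities close to $\frac12\pm\delta$, and all other amplitudes equal to $4^{-n}$, has full rank but is sampled within a constant factor by uniform bits.

As an example, consider the parity encoder of Ref. [2] with angle $0<t\le\pi/2$. Its reference state is supported on the even-parity strings, with amplitudes
$$
\cos(t/2)^{n-1-j}\,[-i\sin(t/2)]^{j},
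$$
where $j$ is the weight of the first $n-1$ bits. Its rank is $2^{n-1}$, so Corollary 1 gives hardness at every fixed $t$. A one-body layer aligns all phases, and hence $\max_f\rho(f)=(1+\tan\frac t2)^{n-1}-1$. For $t=c/n$, this tends to $e^{c/2}-1$. The model is therefore efficiently samplable for $c<2\ln2$ and, under (H), exponentially hard for $c>2\ln2$.

## IV. Hardness in total variation distance

### A. Encoders that can concentrate the output

For a polynomial $g$ over $\mathbb F_2$ in $k$ variables, let $\operatorname{ngap}(g)=2^{-k}\sum_y(-1)^{g(y)}$. Conjecture 3 of Ref. [6] states that approximating $\operatorname{ngap}(g)^2$ to relative error $\frac14+o(1)$, for a $\frac1{24}$ fraction of the degree-three polynomials, is #P-hard. This conjecture was made for the standard input, but it suffices for all inputs that can produce a concentrated output.

**Theorem 2.** *Let $\{\psi_n\}$ be any family of states, $\delta>0$, and $\alpha\ge1/\mathrm{poly}(n)$. Suppose that, for all large $n$, some polynomial-size layer gives probability at least $\alpha$ to a set of at most $2^{n-n^\delta}$ outputs. Assume Conjecture 3 of Ref. [6]. If, for every polynomial $s$, polynomial-size circuits sample all $s$-layers within TVD $\alpha/5000$, then the polynomial hierarchy collapses to its third level.*

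Appendix B gives the proof. The hypothesis holds whenever some polynomial-size layer gives an output distribution $q$ with Shannon entropy at most $n-\Delta$, where $\Delta=n^{\Omega(1)}$. Indeed, the set $E=\{x:q(x)\ge2^{\Delta/2-n}\}$ has at most $2^{n-\Delta/2}$ elements, and $\Delta\le\Delta/2+n\,q(E)$.

It also holds, with constant $\alpha$, whenever the mean squared magnetization per spin stays above a positive constant. This follows because the strings with magnetization bounded away from zero form an exponentially small fraction of all strings. Thus the observable that Ref. [2] estimates classically to validate its Curie–Weiss models also witnesses the hypothesis of Theorem 2.

### B. Sampling through the training interface

The sampling-and-ratio interface of Ref. [2] returns samples $z\sim|\psi(z)|^2$ and, for a sampled $z$ and any mask $a$, the ratio $\psi(z\oplus a)/\psi(z)$. Let $R^{(\eta)}$ be the smallest number of strings that carry reference probability at least $1-\eta$.

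**Proposition 2.** *Fix any reference distribution and $0<\eta<1$.*

*(i) With $O(R^{(\eta)}/\eta)$ interface calls and polynomial time per call, one can sample any polynomial-size layer within TVD $2\sqrt\eta$.*

*(ii) Suppose that an algorithm makes $T$ calls and samples the layer $f=0$ within TVD $\eta^2/24$ for every state with this reference distribution. Then $T+1=\Omega(\eta^2R^{(\eta)}/n)$.*

Appendix B proves both parts. Part (ii) adapts the Fourier-sampling bound of Aaronson and Ambainis [18], which concerns uniform magnitudes.

## V. Discussion

Equation (1) gives $q_f(x)\le R\,2^{-n}$, so inputs of polynomial rank produce only distributions of entropy $n-O(\log n)$. The easy inputs of Proposition 1(i) produce entropy at least $n-2$. All easy cases of the classification are therefore unable to model data of substantially lower entropy. An encoder does not have to trade expressivity against hardness.

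Our statements concern the worst case over parameters and do not show that a particular trained circuit is hard. Theorem 1 uses exponentially fine angles and exponentially small probabilities, so it does not apply to noisy devices. Theorem 2 tolerates constant error when $\alpha$ is constant, but it uses many-body generators and a conjecture.

Three cases remain unclassified:

- Inputs with a dominant amplitude whose largest $\rho$ is superpolynomially close to one.
- Two-body layers at ranks that are only slightly superpolynomial, where part (iii) of Theorem 1 loses a factor $\log n$ in the exponent.
- TVD sampling for inputs of large smoothed rank whose outputs always have nearly maximal entropy. Here we have only the interface bound of Proposition 2.

## VI. Conclusions and outlook

For inputs without a dominant amplitude, the coherence rank determines the classical cost of IQP sampling with multiplicative error, under the stated hypotheses. This answers, for that notion of sampling, the question of which encoders preserve hardness [2]. The proof needs only continuous phases and a nondegenerate zero of the amplitude. It may therefore apply to other restricted circuit families whose inputs admit no postselection gadgets. Whether training reaches hard parameters remains open.

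## References

[1] E. Recio-Armengol, S. Ahmed, and J. Bowles, Train on classical, deploy on quantum, arXiv:2503.02934.

[2] O. Balló-Gimbernat, E. Tolotti, L. Domingo, F. Vilariño, and A. Garriga, Classical training of conditional instantaneous quantum polynomial-time Born machines, arXiv:2611.05483.

[3] M. Van den Nest, Quantum Inf. Comput. **11**, 784 (2011).

[4] V. Havlíček, Quantum **7**, 938 (2023).

[5] M. J. Bremner, R. Jozsa, and D. J. Shepherd, Proc. R. Soc. A **467**, 459 (2011).

[6] M. J. Bremner, A. Montanaro, and D. J. Shepherd, Phys. Rev. Lett. **117**, 080501 (2016), arXiv:1504.07999.

[7] A. M. Dalzell, A. W. Harrow, D. E. Koh, and R. L. La Placa, Quantum **4**, 264 (2020).

[8] T. Morimae and S. Tamaki, Fine-grained quantum computational supremacy, arXiv:1901.01637.

[9] A. Bouland, L. Mančinska, and X. Zhang, Complexity classification of two-qubit commuting Hamiltonians, CCC 2016.

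[10] B. Bakó, Z. Kolarovszki, Z. Kallus, and Z. Zimborás, The power of fractional IQP circuits, arXiv:2612.25409.

[11] H. Thomas, P.-E. Emeriau, E. Kashefi, H. Ollivier, and U. Chabaud, On the role of coherence for quantum computational advantage, arXiv:2410.07024.

[12] S. Aaronson and A. Arkhipov, Theory Comput. **9**, 143 (2013).

[13] L. A. Goldberg and H. Guo, The complexity of approximating complex-valued Ising and Tutte partition functions, arXiv:1409.5627.

[14] S. Goldwasser and M. Sipser, Private coins versus public coins in interactive proof systems, STOC 1986.

[15] T. J. Schaefer, The complexity of satisfiability problems, STOC 1978.

[16] M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider, Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility, ITCS 2016.

[17] C. K. Yap, Theor. Comput. Sci. **26**, 287 (1983).

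[18] S. Aaronson and A. Ambainis, Forrelation, STOC 2015.

[19] M. Forsberg, M. Passare, and A. Tsikh, Adv. Math. **151**, 45 (2000).

[20] N. Sauer, J. Combin. Theory A **13**, 145 (1972); S. Shelah, Pacific J. Math. **41**, 247 (1972).

[21] L. Stockmeyer, SIAM J. Comput. **14**, 849 (1985).

[22] S. Toda, SIAM J. Comput. **20**, 865 (1991); R. M. Karp and R. J. Lipton, STOC 1980.

## Appendix A: Proof of Theorem 1 and Proposition 1

Let $S=\{z:|\psi(z)|\ge2^{-b}\}$. For a set $C$ of strings, write
$$
A_C(f)=\sum_{z\in C}\psi(z)e^{if(z)},
$$
and let $A(f)$ be the sum over all strings. Then $q_f(0^n)=2^{-n}|A(f)|^2$. Since $\sum_z|\psi(z)|\le2^{n/2}$,
$$
|A_C(f)|\le2^{n/2},\qquad |A_C(f)-A_C(f')|\le2^{n/2}\|f-f'\|_\infty. \tag{A1}
$$

Throughout, $\mathrm{poly}$ denotes a polynomial in $b$ that may depend on $\ell$, but not on $\psi$, $K$, or $T$. The parameters below are chosen in the order $\gamma,\eta,\mu,L,s$. Real numbers that do not depend on the formula are stored in the circuits with polynomially many bits.

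### 1. Small values of polynomials

By a trigonometric polynomial we mean a Laurent polynomial in variables on the unit circle, with all exponents in $\{-1,0,1\}$. Suppose that a real trigonometric polynomial $h$ has a nonconstant coefficient of modulus at least $\mu$. Then $\mathbb E|h-\mathbb Eh|\ge\mu$ under the uniform measure, and so
$$
\min h\le\mathbb Eh-\mu/2,\qquad \max h\ge\mathbb Eh+\mu/2. \tag{A2}
$$

**Lemma 1.** *Let $P$ be a trigonometric polynomial in $m$ variables with a coefficient of modulus at least $\mu$. Let the angles of the variables be independent, with densities at most $\Lambda\ge1$. For $0<\epsilon<1$ and $\tau=\epsilon/(4m\Lambda)$,*
$$
\Pr\bigl[\,|P|<\mu(\tau^2/8)^m\bigr]\le\epsilon .
$$

*Proof.* For $m=1$, write $uP(u)$ as a constant $c$ times two factors, each of the form $u-\beta$ or $1-\beta u$ with $|\beta|\le1$. Then $|c|\ge\mu/2$. Each factor has modulus at least $\sin\tau\ge\tau/2$ outside an arc of length $2\tau$. Hence $|P|\ge\mu\tau^2/8$ except with probability $4\tau\Lambda$.

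For general $m$, expand $P$ in the last variable. One of its three coefficients is a polynomial in the other variables with a coefficient of modulus at least $\mu$. Induction with the same $\tau$ gives the bound, with failure probability $4m\tau\Lambda$. ∎

In particular, if $m=O(n)$ and $\mu$, $\epsilon$, and $1/\Lambda$ are at least $2^{-\mathrm{poly}}$, then so is the lower bound on $|P|$.

### 2. Three interfering cells

**Lemma 2.** *Under the hypotheses of Theorem 1(ii) or Proposition 1(ii), there are a partition $C_0,C_1,C_2$ of $\{0,1\}^n$, a layer $f_0$, and $\gamma=2^{-\mathrm{poly}}$ such that the numbers $a_c=A_{C_c}(f_0)$ are positive and*
$$
|a_1-a_2|+\gamma\le a_0\le a_1+a_2-\gamma. \tag{A3}
$$
*The function $f_0$ and the indicators $\mathbf 1_{C_c}$ are layers of polynomial size. If $\max_z|\psi(z)|^2\le\frac12$, they are two-body, and membership in $C_0$ depends on a single bit.*

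*Proof.* For a set $C$ with complement $\bar C$ and a layer $J$, define
$$
P_C(u)=\sum_{z\in C}\psi(z)e^{iJ(z)}u^z,\qquad h(u,v)=|P_C(u)|^2-|P_{\bar C}(v)|^2,
$$
where $u^z=\prod_lu_l^{z_l}$. The mean $\mathbb Eh$ over the torus is the reference probability of $C$ minus that of $\bar C$. We first find $C$ and $J$ such that
$$
\mathbb Eh\ge0,\qquad\min h\le-2^{-\mathrm{poly}}. \tag{A4}
$$
Let $p_j$ be the reference probability of $z_j=1$, and let $\kappa=2^{-2b-2}$.

*Case 1: no amplitude dominates, and $|1-2p_j|\le\kappa$ for some $j$.* Let $C$ be the more probable of the two halves determined by $z_j$, so that $0\le\mathbb Eh\le\kappa$. One of the halves contains distinct strings $z,z'\in S$. Up to sign, the coefficient of the corresponding monomial with exponent $z-z'$ in $h$ is
$$
\sum_{y-y'=z-z'}\psi(y)\overline{\psi(y')}\,e^{i(J(y)-J(y'))},
$$
where $y$ and $y'$ range over that half.

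Take $J$ quadratic, with independent uniform coefficients in $[0,2\pi)$. For $y\ne y'$, the matrix $yy^{\mathsf T}-y'y'^{\mathsf T}$ determines the pair: its diagonal is $y-y'$, and a row with nonzero diagonal entry equals $y$ or $-y'$. The terms of the sum are therefore orthogonal random variables. Some $J$ thus gives the sum modulus at least $2^{-2b}=4\kappa$, and Eq. (A2) yields $\min h\le-\kappa$.

*Case 2: no amplitude dominates, and $|1-2p_j|>\kappa$ for all $j$.* Exchanging the two values of a bit preserves the size and degree of layers, so we may assume that all $p_j<(1-\kappa)/2$. Let $m_j\le p_j$ be the probability that the last one of $z$ is at position $j$. Since $\sum_jm_j=1-|\psi(0^n)|^2\ge\frac12$,
$$
\sum_j\sqrt{m_j}\ \ge\ \frac{1/2}{\sqrt{(1-\kappa)/2}}\ \ge\ \frac{|\psi(0^n)|}{r^n},\qquad r=(1-\kappa)^{1/(2n)}. \tag{A5}
$$

We construct $J=\sum_{l<j}J_{lj}z_lz_j$ so that $P(u)=\sum_z\psi(z)e^{iJ(z)}u^z$ has a zero $w$ with all $|w_j|\le r$. Set $F_0=\psi(0^n)$ and
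$$
F_j=P(w_1,\dots,w_j,0,\dots,0)=F_{j-1}+w_jB_j .
$$
Suppose that $w_1,\dots,w_{j-1}$ have been chosen with modulus $r$, together with the couplings among the first $j-1$ bits. The couplings $J_{lj}$ with $l<j$ do not affect $F_{j-1}$. Averaged over them, $|B_j|^2$ is at least $r^{2(n-1)}m_j$, so we can choose them with $r|B_j|\ge r^n\sqrt{m_j}$.

If $r|B_j|\ge|F_{j-1}|$, some $|w_j|\le r$ gives $F_j=0$, and we set the remaining coordinates and couplings to zero. Otherwise, choose $|w_j|=r$ so that $|F_j|=|F_{j-1}|-r|B_j|>0$. The second alternative cannot occur at all $n$ steps, because it would give $|\psi(0^n)|>r^n\sum_j\sqrt{m_j}$, contrary to Eq. (A5). The zero $w$ therefore exists.

We transfer it to the torus by averaging winding numbers, a standard device in the theory of amoebas [19]. Let $\varphi_j(\xi)=(\xi+w_j)/(1+\bar w_j\xi)$. Choose independent uniform $\omega_j$ on the circle, and put
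$$
G(\zeta)=P(u),\qquad u_j=\varphi_j(\omega_j\zeta).
$$
Almost surely, $G$ is a nonzero rational function. It has no poles in the closed unit disk, and $G(0)=0$. The mean of $\operatorname{Re}(\zeta G'/G)$ on the circle counts the zeros inside with weight one and those on the circle with weight one half. It is therefore at least one. On the circle,
$$
\operatorname{Re}\frac{\zeta G'}{G}=\sum_j|\varphi_j'(\omega_j\zeta)|\,\operatorname{Re}\frac{u_j\partial_jP}{P}.
$$

Write $P=X_j+u_jY_j$, with $X_j$ and $Y_j$ independent of $u_j$. Let $h_j=|X_j|^2-|Y_j|^2$. Its constant coefficient is $1-2p_j>\kappa$, so it is nonzero almost everywhere. We have
$$
\operatorname{Re}\frac{u_j\partial_jP}{P}=\frac12-\frac{h_j}{2|X_j+u_jY_j|^2}.
$$
For uniform $u_j$, the mean of $|X_j+u_jY_j|^{-2}$ is $1/|h_j|$. The last display thus has mean $\mathbf 1[h_j<0]$ and mean absolute value at most one, which justifies exchanging the averages. The weight $|\varphi_j'|$ is the Jacobian that makes $u_j$ uniform. Hence
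$$
\sum_j\Pr[h_j(u)<0]\ge1 .
$$

Here the $u_l$ are independent, with Poisson densities at most $1/(1-r)\le2n/\kappa$. Some $j$ has $\Pr[h_j<0]\ge1/n$. Lemma 1 with $\epsilon=1/(2n)$ then gives a point where $h_j\le-2^{-\mathrm{poly}}$. For $C=\{z:z_j=0\}$, we have $h(u,u)=h_j(u)$ and $\mathbb Eh>\kappa$, which proves Eq. (A4).

*Case 3: the hypothesis of Proposition 1(ii).* Let $J$ be the given layer and $\delta=1/b$. Let $C$ consist of the strings that agree with $z^\star$ on $c$ random parities. Here $c$ is the least integer for which $p=2^{-c}$ satisfies $2p\le(\delta/20)^2$, so $\mathbf 1_C$ has size $O(b^2)$.

The events $z\in C$, for $z\ne z^\star$, are pairwise independent and have probability $p$. Let $A'$ be the sum of $\psi(z)e^{iJ(z)}$ over $z\ne z^\star$. Both $|A_{\bar C}(J)-(1-p)A'|^2$ and the reference probability of $C\setminus\{z^\star\}$ have mean at most $p$. Fix $C$ for which both are at most $2p$.

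By Parseval's identity, some $u$ satisfies $|P_C(u)|\le|\psi(z^\star)|+\delta/20$. On the other hand,
$$
|P_{\bar C}(1,\dots,1)|\ge(1-p)(1+\delta)|\psi(z^\star)|-\delta/20 .
$$
Since $|\psi(z^\star)|>0.7$, the second bound exceeds the first by at least $\delta/2$. Thus $\min h\le-\delta^2/4$, while $\mathbb Eh>0$ because $z^\star\in C$.

*From a sign change to a triangle.* The polynomial $h$ has at most $2\cdot3^n$ terms. By Eq. (A4), one of its nonconstant coefficients has modulus at least $2^{-\mathrm{poly}}$, so Eq. (A2) gives $\max h\ge2^{-\mathrm{poly}}$. Since $h$ is $2^{O(n)}$-Lipschitz in the angles, it is positive on one cube of side $2^{-\mathrm{poly}}$ and negative on another.

Draw a uniform point from each cube, and pass from the first to the second by replacing one coordinate at a time. Each of the $2n+1$ points visited has independent coordinates. By Lemma 1, we can choose the endpoints so that $|h|\ge2^{-\mathrm{poly}}$ at all of them.

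Two consecutive points have opposite signs. Suppose that they differ in $v_j$; for a coordinate of $u$, exchange the roles of $C$ and $\bar C$. Let $C_0=C$, and split $\bar C$ into $C_1$ and $C_2$ according to $z_j$. At either of the two points, set
$$
f_0=J+\mathbf 1_C\sum_l(\arg u_l)z_l+\mathbf 1_{\bar C}\sum_l(\arg v_l)z_l,
$$
and add a constant on each cell to make all $a_c$ nonnegative. Changing $v_j$ only rotates the contribution of $C_2$. Hence $|a_1+e^{i\theta}a_2|$ takes a value above $a_0+\gamma$ and a value below $a_0-\gamma$, with $\gamma=2^{-\mathrm{poly}}$ by Eq. (A1). This gives Eq. (A3), which implies $a_c\ge\gamma$ for each $c$.

In Cases 1 and 2, $\mathbf 1_C$ has degree one and $J$ has degree two, so all these layers are two-body. ∎

Label the two sets $C_0$ and $C_1\cup C_2$ as $E_0$ and $E_1$ in such a way that
$$
|S\cap E_1|\ge R_b/2 .
$$
Both $A_{E_0}(f_0)$ and $A_{E_1}(f_0)$ are at least $\gamma$. In particular, $E_0$ contains a string $z^\circ$ with $|\psi(z^\circ)|\ge\gamma2^{-n}$.

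### 3. Certifying large amplitudes

The next lemma is a form of the set lower-bound protocol of Goldwasser and Sipser [14], with the random choices fixed in the circuit. Put $\Gamma=18K$.

**Lemma 3.** *Consider layers of polynomial size and thresholds $2^{-\mathrm{poly}}\le\tau\le\frac18$. For a large enough $s=\mathrm{poly}$, a $(K,s)$-sampler of size $T$ gives a nondeterministic circuit of size $T\,\mathrm{poly}$ that accepts $(f,\tau)$ if $|A(f)|\ge\Gamma\tau$ and rejects it if $|A(f)|\le\tau$.*

*Proof.* Choose the integer $j\ge1$ with
$$
32K2^{-n}\tau^2\le2^{-j}<64K2^{-n}\tau^2 .
$$
For large $s$, rounding $f$ to an $s$-layer changes $A$ by at most $\tau$, and $2^{-s}\le2^{-j}/8$. By Eq. (2), the sampler then outputs $0^n$ with probability at least $4\cdot2^{-j}$ in the first case and at most $2^{-j}/4$ in the second.

Take a uniformly random affine map from $\mathbb F_2^j$ to the random seeds of the sampler. Its values are uniform and pairwise independent. By the Chebyshev and Markov inequalities, its image contains a seed producing $0^n$ with probability at least $\frac34$ in the first case and at most $\frac14$ in the second.

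Use polynomially many independent maps for each $j$. Accept if the witness gives a preimage of such a seed for a majority of them. There are $2^{\mathrm{poly}}$ pairs of an $s$-layer and a value of $j$. By the Chernoff and union bounds, one choice of maps works for all of them. Each map has a circuit of size $O(Tj)$. ∎

We call an accepting run a *certificate for $f$ at threshold $\tau$*.

### 4. Certifying zeros

**Lemma 4.** *There is $\eta=2^{-\mathrm{poly}}$ with the following property. For every $L=\mathrm{poly}$ and large enough $s=\mathrm{poly}$, there is a nondeterministic circuit of size $TK^2\mathrm{poly}$ that takes a polynomial-size layer $f$ with $\|f-f_0\|_\infty\le\eta$. It has an accepting run, and every accepting run outputs $A_{E_1}(f)/A_{E_0}(f)$ within error $2^{-L}$.*

*Proof.* For $\theta\in\mathbb R^2$, let
$$
F_f(\theta)=A(f+\theta_1\mathbf 1_{C_1}+\theta_2\mathbf 1_{C_2})=A_{C_0}(f)+e^{i\theta_1}A_{C_1}(f)+e^{i\theta_2}A_{C_2}(f).
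$$

*Two nondegenerate zeros.* By Eq. (A3), the numbers $a_0,a_1,a_2$ are the sides of a triangle. Its two orientations give zeros $\pm\theta^*$ of $F_{f_0}$. At each, the real Jacobian determinant has modulus $a_1a_2|\sin(\theta_1^*-\theta_2^*)|$. This is twice the area of the triangle, and it is at least $\gamma^2/2$ by Heron's formula. The inverse Jacobians $V_\pm:\mathbb C\to\mathbb R^2$ therefore have norm at most $2^{\mathrm{poly}}$.

Fix a sign, and put $g(\xi)=F_f(\pm\theta^*+V_\pm\xi)$. Equation (A1) gives
$$
|g(0)|\le2^{n/2}\eta,\qquad\|dg(\xi)-I\|\le2^{\mathrm{poly}}(|\xi|+\eta).
$$
Choose $\sigma_0=2^{-\mathrm{poly}}$ and then $\eta$ so that $|g(0)|\le\sigma_0/2$ and $\|dg-I\|\le\frac12$ for $|\xi|\le4\sigma_0$. The map $\xi\mapsto\xi-g(\xi)$ is then a contraction of the disk $|\xi|\le\sigma_0$. Hence $g$ has a zero $\xi_0$ in this disk, and
$$
\tfrac12|\xi-\xi_0|\le|g(\xi)|\le\tfrac32|\xi-\xi_0|\qquad\text{for }|\xi|\le4\sigma_0. \tag{A6}
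$$

*Locating a zero by exclusion.* Put $\sigma_l=2^{-l}\sigma_0$ and $c_0=0$. Suppose that $|\xi_0-c_l|\le\sigma_l$. Consider the square grid of spacing $d_l=\sigma_l/(32\Gamma)$. The circuit guesses a grid point $c_{l+1}$. It then demands a certificate for the layer defining $g(\xi)$, at threshold $2d_l$, for every grid point $\xi$ with
$$
|\xi-c_l|\le2\sigma_l,\qquad|\xi-c_{l+1}|\ge\sigma_l/4 .
$$
There are $O(K^2)$ such points, and all lie in the range of Eq. (A6).

If $c_{l+1}$ is a grid point nearest to $\xi_0$, every tested point is at distance at least $\sigma_l/8$ from $\xi_0$. There $|g|\ge\sigma_l/16=2\Gamma d_l$, so all the certificates exist.

Conversely, suppose that all the certificates exist. A grid point $\xi$ nearest to $\xi_0$ has $|g(\xi)|\le\frac32d_l$, so it has no certificate and was not tested. Since it lies within $2\sigma_l$ of $c_l$, it must lie within $\sigma_l/4$ of $c_{l+1}$. Hence
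$$
|\xi_0-c_{l+1}|\le\sigma_l/4+d_l\le\sigma_{l+1}.
$$
After polynomially many steps, every accepting run has located $\xi_0$ to any prescribed accuracy $2^{-\mathrm{poly}}$.

*Reading the ratio.* Do this for both signs. Let $(u,v)$ and $(u',v')$ be the values of $(e^{i\theta_1},e^{i\theta_2})$ at the two zeros of $F_f$. Solving the two linear equations gives
$$
\frac{A_{C_1}(f)+A_{C_2}(f)}{A_{C_0}(f)}=\frac{v-v'+u'-u}{uv'-u'v}.
$$
At $\pm\theta^*$, the denominator on the right has modulus $2|\sin(\theta_1^*-\theta_2^*)|\ge\gamma^22^{-n}$. We take $\sigma_0$ and $\eta$ small enough that it keeps at least half this modulus, and that both $|A_{E_c}(f)|$ remain at least $\gamma/2$. Errors in the zeros are then amplified by at most $2^{\mathrm{poly}}$, both in this ratio and in its reciprocal. ∎

### 5. Refuting formulas

We now extrapolate from a small arc, as in the interpolation arguments of Ref. [12].

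**Lemma 5.** *Let $\mathcal Q$ be a family of at most $2^{\mathrm{poly}}$ layers of polynomial size. Suppose that each $Q\in\mathcal Q$ takes values in $\{0,1,\dots,N\}$, where $N=\mathrm{poly}$, and satisfies $Q(z^\circ)=0$. For large enough $s=\mathrm{poly}$, there is a nondeterministic circuit of size $TK^2\mathrm{poly}$ that accepts $Q\in\mathcal Q$ if $Q$ has no zero in $E_1$, and rejects it if $Q$ has a zero in $S\cap E_1$.*

*Proof.* Let $f_1=f_0+\sum_l\vartheta_lz_l$, with independent uniform $\vartheta_l\in[0,\eta/(2n)]$. For $c=0,1$, define
$$
W_c(t)=\sum_{z\in E_c}\psi(z)e^{if_1(z)}t^{Q(z)}.
$$
The constant term $W_c(0)$ is a trigonometric polynomial in the variables $e^{i\vartheta_l}$, with one monomial for each zero of $Q$ in $E_c$. Apply Lemma 1 with $\epsilon=1/(3|\mathcal Q|)$ and take a union bound. We can then fix $f_1$ and $\mu=2^{-\mathrm{poly}}$ so that, for all $Q\in\mathcal Q$:

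- $|W_0(0)|\ge\mu$, because of the string $z^\circ$.
- $|W_1(0)|\ge\mu$ if $Q$ has a zero in $S\cap E_1$.
- $W_1(0)=0$ if $Q$ has no zero in $E_1$.

Put $\beta=\eta/(4N^2)$ and $t_j=e^{ij\beta}$ for $j=0,\dots,2N$. Each layer $f_1+j\beta Q$ lies within $\eta$ of $f_0$. Lemma 4 therefore provides numbers $\lambda_j$ within $2^{-L}$ of $W_1(t_j)/W_0(t_j)$.

The circuit also guesses polynomials $U_0$ and $U_1$ of degree at most $N$. Their coefficients have modulus at most $2^{n}$ and are given to $2L$ binary places. It accepts if
$$
U_1(0)=0,\qquad|U_0(0)|\ge\mu/2,\qquad|U_1(t_j)-\lambda_jU_0(t_j)|\le2^{-L/2}\ \text{ for all }j,
$$
where the last quantities are evaluated within $2^{-L}$.

If $Q$ has no zero in $E_1$, the roundings of $W_0$ and $W_1$ pass these tests for large enough $L=\mathrm{poly}$.

Conversely, consider an accepting run. The polynomial $Z=W_1U_0-W_0U_1$ has degree at most $2N$. For each $j$,
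$$
Z=(W_1-\lambda_jW_0)U_0-W_0(U_1-\lambda_jU_0),
$$
so $|Z(t_j)|\le(N+1)2^{O(n)-L/2}$. The points $t_j$ have modulus one and are at least $\beta/2$ apart. Lagrange interpolation gives
$$
|Z(0)|\le(2N+1)(2/\beta)^{2N}\max_j|Z(t_j)|<\mu^2/2
$$
for large enough $L=\mathrm{poly}$. Since $Z(0)=W_1(0)U_0(0)$, we get $|W_1(0)|<\mu$. Thus $Q$ has no zero in $S\cap E_1$. ∎

### 6. Completion of the proofs

*Theorem 1(i).* Sample the output bits in order. After the outcomes $x_1,\dots,x_j$, the unnormalized state of the other qubits, before their Hadamard gates, is
$$
2^{-j/2}\sum_z\psi(z)e^{if(z)}(-1)^{x_1z_1+\dots+x_jz_j}\,|z_{j+1},\dots,z_n\rangle .
$$
It has at most $R$ terms, and its squared norm is the marginal probability of the outcomes. Which terms merge depends only on the support of $\psi$, so this can be wired into the circuit. Computing the marginals to $O(s)$ bits gives TVD at most $2^{-s}$ with size $R\,\mathrm{poly}(s)$.

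*Theorem 1(ii) and Proposition 1(ii).* Let $k=\lfloor\log_2R_b\rfloor-2$, so that $|S\cap E_1|\ge2^{k+1}$. For a uniformly random affine map $M:\mathbb F_2^n\to\mathbb F_2^k$, Chebyshev's inequality shows that a given $y$ lies outside $M(S\cap E_1)$ with probability at most $\frac12$. Hence there are maps $M_0,\dots,M_k$ whose images of $S\cap E_1$ together cover $\mathbb F_2^k$.

For an $\ell$-CNF formula $\Phi$ without repeated clauses, set
$$
Q_{\Phi,j}(z)=\mathbf 1_{E_1}(z)\cdot\#\{\text{clauses of }\Phi\text{ violated by }M_j(z)\}.
$$
There are at most $(2k+1)^\ell$ clauses. The indicator that one of them is violated is a combination of at most $2^\ell$ characters of $z$. These layers therefore satisfy the hypotheses of Lemma 5, and they can be computed from $\Phi$ in polynomial size.

Accept $\Phi$ if all $k+1$ layers are accepted. If $\Phi$ is unsatisfiable, none of them has a zero in $E_1$. If $\Phi$ is satisfiable, one of them has a zero in $S\cap E_1$.

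*Theorem 1(iii).* Let $k=\lfloor\log(R_b/2)/\log(n+1)\rfloor$. The Sauer–Shelah lemma states that a set of more than $\sum_{j<k}\binom nj$ strings takes all $2^k$ patterns on some $k$ coordinates [20]. It applies to $S\cap E_1$, which has at least $(n+1)^k$ elements. Identify these coordinates with the variables, and put $y_l=z_l\oplus z_l^\circ$, which is $z_l$ or $1-z_l$.

For an instance $\Phi$, set
$$
Q_\Phi(z)=\sum_{\{j,l,m\}\in\Phi}\bigl(y_j+y_l+y_m-\mathbf 1_{E_1}(z)\bigr)^2 .
$$
Since $\mathbf 1_{E_1}$ depends on one bit, this is a two-body layer. Its values are integers between $0$ and $9k^3$, and it vanishes at $z^\circ$. On $E_1$, it vanishes exactly when $y$ solves $\Phi$, and every assignment $y$ occurs in $S\cap E_1$. Lemma 5 gives the required circuit.

Every layer passed to the sampler is a rounded linear combination of $f_1$, $Q_\Phi$, $\mathbf 1_{C_1}$, and $\mathbf 1_{C_2}$. All of these are two-body, so a two-body sampler suffices.

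*Proposition 1(i).* We have $q_f(x)=2^{-n}|A(f+\pi\sum_lx_lz_l)|^2$. By hypothesis, this amplitude has modulus between $\delta|\psi(z^\star)|$ and $2|\psi(z^\star)|$. All the probabilities thus lie within a factor $4/\delta^2$ of one another, and hence of their mean $2^{-n}$. ∎

## Appendix B: Proof of Theorem 2 and Proposition 2

### 1. Proof of Theorem 2

We plant a small standard IQP circuit around each heavy output and apply the hiding argument of Ref. [6] there. From that paper we use the bound
$$
\Pr_g[\operatorname{ngap}(g)^2\ge2^{-k-1}]\ge\tfrac1{12} \tag{B1}
$$
for uniformly random degree-three polynomials in $k$ variables.

Given $k$, choose $n=\mathrm{poly}(k)$ with $n^\delta\ge2k$. Let $f_0$ be the concentrating layer, $\Psi(x)$ its output amplitudes, and $p=|\Psi|^2$. From the given set of at most $2^{n-2k}$ outputs, keep those with $p(x)\ge\alpha2^{2k-n-1}$. The remaining set $E$ satisfies $p(E)\ge\alpha/2$.

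*The planted circuit.* For a degree-three polynomial $g$ and a matrix $M\in\mathbb F_2^{n\times k}$, multiply the phases of $f_0$ by $(-1)^{g(M^{\mathsf T}z)}$. This adds $O(k^3)$ generators. The output distribution becomes
$$
q_{g,M}(x)=\Bigl|\sum_{a\in\mathbb F_2^k}c_g(a)\Psi(x\oplus Ma)\Bigr|^2,\qquad c_g(a)=2^{-k}\sum_y(-1)^{g(y)+a\cdot y},
$$
where $c_g(0)=\operatorname{ngap}(g)$.

Draw $g$ and $M$ uniformly, and independently draw $x$ from $p$ conditioned on $E$. The linear part of $g$ is uniform, so $\mathbb E[c_g(a)c_g(a')]=2^{-k}\mathbf 1[a=a']$. For $a\ne0$, the string $x\oplus Ma$ is uniform. Thus, for each $x\in E$,
$$
\mathbb E_{g,M}\Bigl|\sum_{a\ne0}c_g(a)\Psi(x\oplus Ma)\Bigr|^2\le2^{-n}\le\frac{2}{\alpha}4^{-k}p(x).
$$
Since $\alpha\ge1/\mathrm{poly}(k)$, Markov's inequality and Eq. (B1) show that, with probability at least $\frac1{12}-o(1)$,
$$
\operatorname{ngap}(g)^2\ge2^{-k-1}\quad\text{and}\quad q_{g,M}(x)=(1+o(1))\operatorname{ngap}(g)^2p(x). \tag{B2}
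$$

*Hiding.* Call $x\in E$ *isolated* if $x\oplus Ma\notin E$ for all $a\ne0$. This fails with probability at most $2^k|E|2^{-n}\le2^{-k}$. For fixed $M$, the map $(x,a)\mapsto x\oplus Ma$ is injective on the pairs with $x$ isolated.

Draw $a$ uniformly, and let $g_a(y)=g(y)+a\cdot y$. Then $g_a$ is uniform and independent of $(x,M,a)$, and
$$
q_{g_a,M}(x\oplus Ma)=q_{g,M}(x).
$$
Let $\Delta_{g,M}=|\tilde q_{g,M}-q_{g,M}|$ be the error of the sampler. After allowing for the rounding of $f_0$, its sum over all outputs is at most $\alpha/2000$. Injectivity gives
$$
\mathbb E\left[\mathbf 1[x\text{ isolated}]\,\frac{\Delta_{g_a,M}(x\oplus Ma)}{p(x)}\right]\le\frac{2^{-k}}{p(E)}\cdot\frac{\alpha}{2000}\le\frac{2^{-k}}{1000}.
$$
The quotient therefore exceeds $2^{-k}/20$ with probability at most $\frac1{50}+o(1)$.

Together with Eq. (B2), this shows that $\tilde q_{g_a,M}(x\oplus Ma)/p(x)$ approximates $\operatorname{ngap}(g)^2$ to relative error $\frac1{10}+o(1)$ with probability at least $\frac1{12}-\frac1{50}-o(1)>\frac1{24}$.

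*The collapse.* Fix $x$, $M$, and $a$ so that this holds for more than a $\frac1{24}$ fraction of the polynomials. Store them as advice, together with approximations of $p(x)$ and $f_0$. Stockmeyer's theorem estimates an output probability of a classical circuit to inverse-polynomial relative error in randomized polynomial time with an NP oracle [21]. After amplification, its randomness can also be fixed as advice.

The conjecture then gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. Toda's theorem yields $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, and the Karp–Lipton theorem relative to an NP oracle collapses the hierarchy to its third level [22]. ∎

### 2. Proof of Proposition 2

Write $r=|\psi|^2$ and $N=R^{(\eta)}$.

*Part (i).* Draw $m=\lceil N/\eta\rceil$ samples, and obtain their amplitudes relative to the first. Apply the algorithm of Theorem 1(i), merging terms by sorting, to the normalized restriction of $\psi$ to the sampled strings. Since $r(z)(1-r(z))^m\le1/m$, the expected probability of the missed strings is at most $\eta+N/m\le2\eta$. The trace distance from $\psi$ is the square root of the missed probability. By Jensen's inequality, the TVD is at most $\sqrt{2\eta}$, plus an arbitrarily small rounding error.

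*Part (ii).* Give $\psi$ independent uniform phases. Call a string *light* if it is not among the $N-1$ most probable. Each light string has probability at most $1/N$, and their total probability $\eta'$ exceeds $\eta$. For an output $x$, define
$$
B(x)=\sum_{z\text{ light}}\psi(z)\chi_x(z),\qquad Y=|B(x)|^2/\eta' .
$$
For fixed $x$, we have $\mathbb E|B|^4=2\eta'^2-\sum_{z\text{ light}}r(z)^2$ and $\mathbb E|B|^6\le6\eta'^3$.

If $x$ is drawn from the true output distribution, averaging over the other phases weights the law of $B$ by $1-\eta'+|B|^2$. Hence $\mathbb EY\ge1+\eta-1/N$ and $\mathbb EY^2\le6$. Using $\min(Y,c)\ge Y-Y^2/(4c)$ with $c=6/\eta$, we obtain
$$
\mathbb E\min(Y,c)\ge1+3\eta/4-1/N .
$$
A sampler with TVD at most $\eta^2/24$ changes this mean by at most $\eta/4$. Its output must therefore satisfy $\mathbb EY\ge1+\eta/2-1/N$.

Samples from the interface do not depend on the phases, and each ratio reveals at most two of them. Given the revealed phases and the randomness of the run, the other phases remain independent and uniform. Thus
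$$
\mathbb E|B(x)|^2\le\eta'+\mathbb E\max_{x'}|B_{\rm seen}(x')|^2,
$$
where $B_{\rm seen}$ contains only the revealed terms. For fixed $x'$, it is a martingale sum of at most $2T$ increments, each of modulus at most $N^{-1/2}$. Azuma's inequality and a union bound over the $2^n$ outputs bound the last term by $O(nT/N)$.

Therefore $\eta/2-1/N\le O\bigl(nT/(\eta N)\bigr)$, which gives $T+1=\Omega(\eta^2N/n)$. ∎
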